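# CONE RATIO DATA ENVELOPMENT ANALYSIS AND NONDOMINANCE: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Cooper, Wei and Huang identified the efficient units of the cone ratio DEA model with the nondominated solutions of a multiobjective program, under two closedness assumptions (A) and (B). We treat both efficiency and weak efficiency with one separation lemma, applied to a pair of cones and to the polar pair. The weak equivalence holds for all admissible cones, without (B). The strong equivalence holds, without (A), whenever one explicit cone is closed, and in particular whenever the constraint cone $K$ is polyhedral. For general $K$ the original statement is false, as a three-unit example satisfying (A) shows. We replace it by a necessary and sufficient condition valid for all admissible cones.

**KEY WORDS:** Data Envelopment Analysis, Cone Ratio Models, Nondominated Solutions, Polar Cones, Theorems of the Alternative

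## 1. Introduction

The cone ratio model of Charnes, Cooper, Wei and Huang [1] rates DMU$_{j_0}$, one of $n$ decision making units, by the program

$$
(P)\quad\begin{cases}\max\ \mu^Ty_{j_0}\\ \text{s.t. }\ \bar X^Tw-\bar Y^T\mu\in K,\\ \qquad w^Tx_{j_0}=1,\quad w\in V,\quad \mu\in U.\end{cases}
$$

Write $S^*=\{q: q^Ta\le 0 \text{ for all } a\in S\}$ for the polar of $S$. The standing hypotheses are those of [1]:

- $V\subset E^m_+$ and $U\subset E^s_+$ are closed convex cones with nonempty interiors.
- $K\subset E^n$ is a closed convex cone, and $-K^*$ contains the unit vectors $\delta_1,\dots,\delta_n$.
- The columns of $\bar X$ are the inputs $x_j\in\operatorname{Int}(-V^*)$, and those of $\bar Y$ are the outputs $y_j\in \operatorname{Int}(-U^*)$.

When all three cones are nonnegative orthants, (P) is the CCR model [2].

**Definition 1.** DMU$_{j_0}$ is *weak DEA efficient* if (P) has an optimal solution $(w,\mu)$ of value 1. It is *DEA efficient* if such a solution exists in $\operatorname{Int}V\times\operatorname{Int}U$.

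We use the following facts about finite dimensional space. The first three are in [3, §§11, 14, 19], and the last is immediate. Convex cones are understood to contain 0.

(I) If $A$ and $B$ are disjoint nonempty convex sets, some $q\ne0$ satisfies $q^Ta\ge q^Tb$ for all $a\in A$, $b\in B$.

(II) For a convex cone $S$, the bipolar $S^{**}$ is the closure $\operatorname{cl}S$.

(III) The polar of a polyhedral cone is finitely generated, and a finitely generated cone is closed.

(IV) A nonzero linear form that is $\ge0$ (or $\le 0$) on a set is $>0$ (or $<0$) on its interior.

The main result of [1], its Theorems 1–4, equates the two kinds of DEA efficiency with two kinds of nondominance in the sense of Yu [4]. The passage from nondominance to efficiency uses two auxiliary pairs of dual programs, a duality theory built on seven lemmas, and Assumptions (A) and (B).

Section 2 needs none of these. It proves Theorems 1, 3 and 4 of [1] in full, the last without (B). Theorem 2 of [1] cannot be proved as printed, because it is false (see the Appendix). We give an exact criterion for its conclusion, and obtain that conclusion without (A) for every polyhedral $K$ and arbitrary $V,U$. Section 3 gives a short proof of the existence theorem of [1]. All references to [1] are to the 1987 report.

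The tools are classical. Lemma 1 is a conic alternative of Gordan–Stiemke type (see Berman and Ben-Israel [5]). For polyhedral problems, strictly positive weights are usually obtained by linear programming duality (Isermann [6]), or by strongly separating the cone of feasible directions from a compact base of the ordering cone (Luc [7]; see Luan [8, Lemma 3.1]). The latter argument is the closest to ours. We also use feasible directions, but we separate in the space of multipliers, so that no base or compactness argument is required and the same lemma settles the weak case. The closure condition in Theorem 1 is a form of the proper efficiency of Borwein [9] and Benson [10], whose scalarization theorems are its general counterparts. Yu, Wei and Brockett [11] give an equivalence theorem for a wider family of DEA models; we have not examined their proof.

## 2. DEA Efficiency, Weak DEA Efficiency and Nondominance

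Put

$$
W=V\times U,\qquad z_j=(x_j,-y_j),\qquad Z=[z_1,\dots,z_n],\qquad z_0=z_{j_0}.
$$

Then $W^*=V^*\times U^*$. This cone contains $-E^{m+s}_+$, so both $W$ and $W^*$ have interior points. The multiobjective program of [1] minimizes $f(x,y)=(x,-y)$ over the production possibility set

$$
T=\{(\bar X\lambda-v^*,\ \bar Y\lambda+u^*):\ \lambda\in-K^*,\ v^*\in V^*,\ u^*\in U^*\}.
$$

Thus $f(T)=\{Z\lambda-c:\ \lambda\in-K^*,\ c\in W^*\}$.

**Definition 2.** DMU$_{j_0}$ is *nondominated* if $f(T)-z_0$ does not meet $W^*\setminus\{0\}$. It is *weakly nondominated* if $f(T)-z_0$ does not meet $\operatorname{Int}W^*$.

These are Definitions 3 and 4 of [1]. We work with the two convex cones

$$
G=\{Z\lambda+tz_0:\ \lambda\in-K^*,\ t\text{ real}\},\qquad
H=\{p:\ Z^Tp\in K,\ p^Tz_0=0\}.
$$

The form $p^T(\cdot)$ is nonnegative on $G$ exactly when $p^Tz_0=0$ and $Z^Tp\in K^{**}=K$. Together with (II), this gives

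$$
-G^*=H,\qquad -H^*=\operatorname{cl}G. \tag{1}
$$

**Lemma 1.** Let $A$ and $B$ be convex cones with $\operatorname{Int}B\neq\emptyset$. Then $A\cap\operatorname{Int}B=\emptyset$ if and only if $(-A^*)\cap B^*\ne\{0\}$.

*Proof.* A nonzero $q\in(-A^*)\cap B^*$ is nonnegative on $A$ and, by (IV), negative on $\operatorname{Int}B$, so these sets are disjoint. Conversely, if they are disjoint, (I) gives $q\neq0$ with $q^Ta\ge q^Tb$ for all $a\in A$ and $b\in\operatorname{Int}B$, hence by continuity for all $b\in B$. Taking $b=0$ gives $q\in-A^*$, and taking $a=0$ gives $q\in B^*$. Q.E.D.

**Lemma 2.** DMU$_{j_0}$ is

(a) DEA efficient if and only if $H\cap\operatorname{Int}W\ne\emptyset$;

(b) weak DEA efficient if and only if $H\cap W\neq\{0\}$;

(c) nondominated if and only if $G\cap W^*=\{0\}$;

(d) weakly nondominated if and only if $G\cap\operatorname{Int}W^*=\emptyset$.

*Proof.* (a), (b). Since $\delta_{j_0}\in-K^*$, every feasible $p=(w,\mu)$ of (P) satisfies
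$$1-\mu^Ty_{j_0}=p^Tz_0=(Z^Tp)^T\delta_{j_0}\ge0.$$
So the optimal solutions of value 1 are exactly the $p\in H\cap W$ with $w^Tx_{j_0}=1$. Every nonzero $p\in H\cap W$ is a positive multiple of such a solution, because $w^Tx_{j_0}$ and $\mu^Ty_{j_0}$ are equal and, by (IV), at least one is positive. As $0\notin\operatorname{Int}W$, both claims follow.

(c), (d). Let $D$ be $W^*\setminus\{0\}$ or $\operatorname{Int}W^*$. Then $D$ is stable under positive scaling, and $D+W^*\subset D$. For $\operatorname{Int}W^*$ the inclusion holds because the sum is an open subset of $W^*$. For $W^*\setminus\{0\}$ it holds because, by (IV), this set equals $\{d\in W^*:\tau^Td<0\}$ for any $\tau\in\operatorname{Int}W$.

We must show that $f(T)-z_0$ meets $D$ if and only if $G$ does. If $Z\lambda-c-z_0\in D$ with $\lambda\in-K^*$ and $c\in W^*$, then $Z\lambda-z_0\in G\cap D$. Conversely, let $d=Z\lambda+tz_0\in D$ with $\lambda\in-K^*$, and choose $\varepsilon>0$ with $1+\varepsilon t\ge0$. Then $\varepsilon d\in D$ and
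$$z_0+\varepsilon d=Z\big(\varepsilon\lambda+(1+\varepsilon t)\delta_{j_0}\big)\in f(T).$$
Q.E.D.

**Theorem 1.** DMU$_{j_0}$ is DEA efficient if and only if

$$
(\operatorname{cl}G)\cap W^*=\{0\}. \tag{2}
$$

Hence a DEA efficient unit is always nondominated. The converse holds whenever $G$ is closed, and in particular whenever $K$ is polyhedral.

*Proof.* By (1) and Lemma 1 with $(A,B)=(H,W)$, condition (2) is equivalent to $H\cap\operatorname{Int}W\neq\emptyset$. Now use Lemma 2(a) and (c). If $K$ is polyhedral, then $G$ is finitely generated and closed by (III). Q.E.D.

**Theorem 2.** DMU$_{j_0}$ is weak DEA efficient if and only if it is weakly nondominated.

*Proof.* By (1) and Lemma 1 with $(A,B)=(G,W^*)$, we have $G\cap\operatorname{Int}W^*=\emptyset$ if and only if $H\cap W^{**}\neq\{0\}$. Now use $W^{**}=W$ and Lemma 2(b) and (d). Q.E.D.

## 3. Existence of a DEA Efficient Unit

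Theorem 6 of [1] asserts that some unit is DEA efficient. One of its hypotheses is that $\lambda_jV^*\subset V^*$ for all $\lambda\in-K^*$ and all $j$. Since $V^*$ is nonzero and contains no line, this forces $\lambda\geq 0$. Thus $-K^*=E^n_+$, and so $K=E^n_+$. The familiar best-ratio argument for the CCR model therefore proves that theorem.

**Theorem 3.** If $K=E^n_+$, at least one DMU is DEA efficient.

*Proof.* Take $w\in\operatorname{Int}V$ and $\mu\in\operatorname{Int}U$. By (IV), all the numbers $w^Tx_j$ and $\mu^Ty_j$ are positive. Let $j_0$ maximize $\mu^Ty_j/w^Tx_j$, with maximum $\rho$. Then $p=(\rho w,\mu)$ satisfies $Z^Tp\ge0$ and $p^Tz_{j_0}=0$. So $p\in H\cap\operatorname{Int}W$, and Lemma 2(a) applies. Q.E.D.

## Appendix

Nothing here is needed for the proofs above. Fix $\tau\in\operatorname{Int}W$. In our notation, the auxiliary program behind Theorem 2 of [1] is

$$
(\bar D)\quad\begin{cases}\max\ \tau^T\sigma\\ \text{s.t. }\ Z\lambda+\sigma=z_0,\quad\lambda\in-K^*,\quad\sigma\in-W^*.\end{cases}
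$$

At a feasible solution $(\lambda^0,\sigma^0)$, **Assumption (A)** requires the convex cone

$$
M=\{(Z^Tp+k,\ p+q):\ p\in E^{m+s},\ k\in K,\ q\in W,\ k^T\lambda^0=q^T\sigma^0=0\}
$$

to be closed. Theorem 2 of [1] states that, under (A), a nondominated unit is DEA efficient. The following example refutes this. It builds into the model an improperly efficient point, a phenomenon well known in vector optimization [12].

**Example.** Let $V=E^2_+$, $U=E^1_+$, $j_0=1$, and

$$
\bar X=\begin{pmatrix}1&2&1\\1&1&2\end{pmatrix},\qquad \bar Y=(1\ \ 1\ \ 1),\qquad K=\{k\in E^3_+:\ k_3\le\sqrt{k_1k_2}\}.
$$

Since $K$ is a closed convex cone inside $E^3_+$, all the standing hypotheses hold.

(i) *DMU$_1$ is not DEA efficient.* If $p=(w_1,w_2,\mu)\in H$, then $\mu=w_1+w_2$ and $Z^Tp=(0,w_1,w_2)\in K$. This forces $w_2=0$, so $p\notin\operatorname{Int}W$.

(ii) *The only feasible solution of $(\bar D)$ is $(\delta_1,0)$.* With $\ell=\lambda_1+\lambda_2+\lambda_3$, feasibility requires
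$$\ell+\lambda_2\le1,\qquad \ell+\lambda_3\le1,\qquad \ell\ge1.$$
Since $(0,1,0)\in K$, we have $\lambda_2\ge0$. Hence $\ell=1$, $\lambda_2=0$ and $\lambda_3\le0$. Since $(t^2,1,t)\in K$ for all $t>0$, we also have $t\lambda_1+\lambda_3\ge0$. Letting $t\to0$ gives $\lambda_3=0$. Thus $\lambda=\delta_1$ and $\sigma=0$.

(iii) *DMU$_1$ is nondominated.* Let $(x,y)\in T$ with $x\le x_1$ and $y\ge y_1$. Some $\lambda\in-K^*$ then satisfies $\bar X\lambda\le x\le x_1$ and $\bar Y\lambda\ge y\ge y_1$. By (ii), $\lambda=\delta_1$, so $(x,y)=(x_1,y_1)$.

(iv) *Assumption (A) holds at every feasible solution.* By (ii), only $(\delta_1,0)$ needs checking. The vectors $k\in K$ with $k_1=0$ form the ray through $(0,1,0)$, and $W=E^3_+$. So $M$ is finitely generated, hence closed.

The gap in [1] is in Lemma 7 of its Appendix, whose proof equates the polar of a linearizing cone with the polar of that cone's interior. This can fail when the interior is empty. In the example, after $\sigma$ is eliminated, the linearizing cone is the ray through $(1,0,-1)$.

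Our last result shows exactly what must be added to (A). For a nondominated unit every feasible solution of $(\bar D)$ has $\sigma=0$, so only such solutions need be considered.

**Theorem 4.** Let (A) hold at a feasible solution $(\lambda^0,0)$ of $(\bar D)$, and let
$$F=\operatorname{cl}\{\lambda+t\lambda^0:\ \lambda\in-K^*,\ t\text{ real}\}.$$
Then DMU$_{j_0}$ is DEA efficient if and only if $Z(F)\cap W^*=\{0\}$.

*Proof.* Since $Z\lambda^0=z_0$, we have $Z(F)\subset\operatorname{cl}G$, and necessity follows from Theorem 1.

For sufficiency, let $(h,r)\in-M^*$. Varying $p$ in the definition of $M$ gives $Zh=-r$, and varying $q$ gives $-r\in W^*$. The vector $k$ ranges over $\{k\in K:k^T\lambda^0=0\}=-F^*$, so $h\in F^{**}=F$. Therefore $-r\in Z(F)\cap W^*=\{0\}$.

It follows that $(0,-\tau)\in M^{**}=M$, say $(0,-\tau)=(Z^Tp+k,\ p+q)$ with $p,k,q$ as in the definition of $M$. Then $p'=-p=\tau+q$ lies in $\operatorname{Int}W$. Moreover $Z^Tp'=k\in K$ and $p'^Tz_0=k^T\lambda^0=0$, so $p'\in H$. Lemma 2(a) completes the proof. Q.E.D.
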